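# Exact Convergence Rates of Over-Parameterized Score Matching for a Single Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent on the population score matching loss when a mixture with $n$ learnable means is fitted to one Gaussian. Zhang, Xu, Zhou, Fazel and Du bounded the loss after $\tau$ steps by $O(\tau^{-1/2})$ when all means converge, and between $\tau^{-1-\epsilon}$ and $\tau^{-1}$ when all but one escape. We determine the exact rate on every trajectory whose loss tends to zero, for every step size $\eta<1$. If $m\ge1$ means escape, the loss is asymptotic to $2m/(\eta\tau\log\tau)$. If none escapes, it is asymptotic to $kn^2/(64\eta^2\tau^2)$ for an integer $k\geq 1$, unless all means coincide. Convergence is guaranteed once the loss falls below an inverse polynomial in $n$, whatever the dimension. We also prove convergence from Gaussian initialization at distance $M_0$ from the truth whenever $M_0^2+d\ge\mathrm{poly}(n)$, so in high dimension no assumption on $M_0$ is needed. Finally, for large $M_0$ and small steps, the initialization scale separating recovery from escape is $\Theta(e^{-M_0^2})$.

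## 1 Introduction

Diffusion models are trained by fitting score functions with gradient methods. Gaussian mixtures are among the few models in which this nonconvex problem can be analyzed (Shah et al., 2023). Zhang et al. (2025) considered the basic over-parameterized case, a student with $n\ge2$ components learning one Gaussian in $\mathbb R^d$.

They found two behaviors. Under large noise or exponentially small initialization, all means reach the ground truth and the loss is $O(\tau^{-1/2})$. Under Gaussian initialization centered at distance $M_0>10^9\sqrt d\,n^{10}$, one mean converges, the others escape, and the loss lies between $\tau^{-1-\epsilon}$ and $\tau^{-1}$. They left the initializations between these extremes open. This leads to our question:

> *How fast does the loss really vanish, and which initializations produce which outcome?*

Our contributions are the following.

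- **Large noise.** We improve the bound $O(n^3d^2/\sqrt{\eta\tau})$ to $3n^2\min\{d,n-1\}/(\eta\tau)^2$, with a constant step size (Theorem 2.1).
- **Exact rates.** Our main theorem gives convergence from every configuration of polynomially small loss. It also gives the rate and its leading constant on every trajectory whose loss vanishes (Theorem 3.1). None of the three rates above is tight.
- **Random initialization.** The factor $n^{10}$ in the condition on $M_0$ can be replaced by logarithms. In high dimension the condition can be dropped (Theorem 3.2).
- **The intermediate regime.** We locate the transition between the two behaviors at initialization scale $e^{-M_0^2}$, up to a factor independent of $M_0$ (Theorem 3.3).

### 1.1 Related Works

**Score matching for Gaussian mixtures.** The closest work is Zhang et al. (2025), whose model and algorithm we keep unchanged. We use their gradient formula and two of their ideas: following a leading mean before analyzing the escape, and comparing a tight cluster with a moving reference point. Tyurin (2026) proves convergence from arbitrary initialization for a different objective, the reverse Fisher divergence. His $O(1/\tau)$ bound on the squared parameter error is the analogue of the one in Theorem 2.1.

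**Over-parameterized EM.** Xu et al. (2024) prove global convergence of gradient EM for a single Gaussian. The potential $\sum_i\|\mu_i\|^2$ in Section 2 comes from their analysis. Slow convergence caused by quartic growth is studied by Dwivedi et al. (2020). Wang et al. (2026) split the error into cluster mean and dispersion, as we do in Appendix C.4, and accelerate the KL objective with Polyak steps.

**Escape to infinity.** Logarithmically slow divergence also occurs in classification on separable data (Soudry et al., 2018; Nacson et al., 2019). We do not use those results.

### 1.2 Key Challenges

**Interacting escaping means.** The late loss comes from rare inputs. The escaping means may be clustered or spread out, so their contributions need not add up. We condition on the rare inputs and show that the loss is eventually shared equally, whatever the geometry.

**No initial leader.** In high dimension, or at small initialization scale, no mean dominates at the start. We show that the nearest mean gains on all the others until it does.

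### 1.3 Preliminaries

At noise level $t$, the ground truth is $\mathcal N(\mu^*,I_d)$ with $\mu^*=e^{-t}\tilde\mu^*$. The student uses the score of $\frac1n\sum_i\mathcal N(\mu_i,I_d)$, where $\mu_i=e^{-t}\tilde\mu_i$. We fix $t$ and translate so that $\mu^*=0$. For $x\sim\mathcal N(0,I_d)$, put
$$z_i=\langle\mu_i,x\rangle-\tfrac12\|\mu_i\|^2,\qquad w_i=\frac{e^{z_i}}{\sum_je^{z_j}},\qquad v=\sum_iw_i\mu_i .$$
With $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$, the score matching loss and the algorithm are
$$\mathcal L(\boldsymbol\mu)=\mathbb E\|v\|^2,\qquad \boldsymbol\mu^{(\tau+1)}=\boldsymbol\mu^{(\tau)}-\eta\nabla\mathcal L(\boldsymbol\mu^{(\tau)}).$$
Differentiation, followed by Stein's lemma, gives (Zhang et al., 2025, Lemma 2.2)
$$\begin{aligned}\nabla_i\mathcal L&=2\mathbb E\big[w_iv+w_i\langle v,\mu_i-v\rangle(x-\mu_i)\big]\\&=2\sum_j\mathbb E\big[w_iw_j\big(1-\|v\|^2+\langle\mu_i-2v,\mu_j-2v\rangle\big)\big]\mu_j .\end{aligned}\tag{1}$$

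Throughout, $n\ge2$ and $0<\eta<1$. We write $\mathcal L^{(\tau)}=\mathcal L(\boldsymbol\mu^{(\tau)})$ and
$$d_*=\min\{d,n-1\},\qquad N=\frac n{1-\eta},\qquad \bar\mu=\frac1n\sum_i\mu_i,\qquad \nu_i=\mu_i-\bar\mu .$$
A superscript $+$ denotes the next iterate, and $\Delta y=y^+-y$. The constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

## 2 Warm Up: A Tight Rate under Large Noise

**Theorem 2.1.** *Let $\eta\le1/100$ and $\|\boldsymbol\mu^{(0)}\|\le1/2$. The latter holds whenever $t\ge\log(2M\sqrt n)$, where $M=\max_i\|\tilde\mu_i^{(0)}-\tilde\mu^*\|$. Then for all $\tau\ge1$,*
$$\|\boldsymbol\mu^{(\tau)}\|^2\le\frac{3n^2d_*}{2\eta\tau},\qquad \mathcal L^{(\tau)}\le\frac{3n^2d_*}{\eta^2\tau^2}.$$

The earlier result requires $t>\log n+\log M+2$ and $\eta=O(n^{-4}d^{-2})$. For $d\ge n-1$, our loss bound is tight up to a constant (Appendix C.4). The proof is in Appendix B.

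**Proof Sketch.** Each step lowers $\|\boldsymbol\mu\|^2$ by at least $2\eta\mathcal L$, and $\mathcal L$ is at least of order $\|\boldsymbol\mu\|^4$. This gives the first bound. The same inequality bounds the sum of all future losses, which gives the second.

## 3 Convergence at Every Noise Level

### 3.1 Small Loss Ensures Convergence at an Exact Rate

**Theorem 3.1 (Main).** *There is an absolute constant $C_0$ with the following property. Suppose $\mathcal L^{(T)}\le N^{-C_0}$ for some $T$. Let $J=\{j:\|\mu_j^{(T)}-\mu^*\|>1\}$ and $m=|J|$. Then $m\le n-1$, every $\mu_i$ with $i\notin J$ converges to $\mu^*$, and the loss decreases to zero with*
$$\mathcal L^{(\tau)}\log\frac1{\mathcal L^{(\tau)}}\le\frac{CN}{\eta(\tau-T)}\qquad(\tau>T).\tag{2}$$
*Moreover, as $\tau\to\infty$:*

*(a) If $m\ge1$, then*
$$\mathcal L^{(\tau)}\sim\frac{2m}{\eta\,\tau\log\tau},\qquad \|\mu_j^{(\tau)}-\mu^*\|\sim\sqrt{8\log\tau}\quad\text{for every }j\in J.$$

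*(b) If $m=0$ and the means are never all equal, then for some integer $1\le k\le d_*$,*
$$\mathcal L^{(\tau)}\sim\frac{k\,n^2}{64\,\eta^2\tau^2}.$$

*(c) If the means are all equal at some time, every later step multiplies the loss by $(1-2\eta/n)^2$.*

Every trajectory with vanishing loss meets the hypothesis, so the theorem classifies all of them. In the setting of Theorems 3.5 and 3.7 of Zhang et al. (2025), the loss is $(2+o(1))(n-1)/(\eta\tau\log\tau)$. The proof is in Appendix C.

**Proof Sketch.** Small loss forces each mean to be very near or very far. If the closest far mean is at distance $R$, the far means contribute roughly $e^{-R^2/8}$ to the loss. We assign each a share $p_j$ of this contribution, and show that it moves outward at speed about $\eta p_jR\mathcal L/4$. Hence $\Delta\mathcal L\approx-\eta R^2\|p\|^2\mathcal L^2/16$. We then prove that $\|p\|^2$ is almost monotone and tends to $1/m$.

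### 3.2 Random Initialization Need Not Be Centered Far Away

Let $M_0=\|\mu-\mu^*\|$, where $\mu$ is the center of the initialization. We say that a run has a *single winner* if Theorem 3.1(a) holds with $m=n-1$.

**Theorem 3.2.** *Draw the $\mu_i^{(0)}$ independently from $\mathcal N(\mu,I_d)$.*

*(a) If $M_0\ge2$, the run has a single winner with probability at least*
$$1-\frac{C\sqrt d\,\log^2(nM_0)}{(1-\eta)M_0}.$$

*(b) If $A=\sqrt{M_0^2+d}\ge n^C$ and $\eta\le1/(3n)$, the run has a single winner with probability at least $1-A^{-1/60}$.*

For fixed $n,d,\eta$, part (a) improves the earlier failure probability from order $M_0^{-1/3}$ to $M_0^{-1}\log^2M_0$. Part (b) includes $M_0=0$, where the means are sampled from the ground truth itself. The proof is in Appendix D.

**Proof Sketch.** A mean with a clear lead converges while the others barely move. In (a), such a lead exists from the start. In (b), the gradients are nearly radial, and their sizes have an explicit Gaussian formula that favors the nearest mean.

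### 3.3 The Critical Initialization Scale Is $e^{-M_0^2}$

**Theorem 3.3.** *Fix $n,d$ and $\zeta\in(0,1)$. There is $C_*=C_*(n,d,\zeta)$ such that the following holds for $M_0\ge C_*$, $\eta\le M_0^{-4}$ and $0<\sigma\le1$. Draw the $\mu_i^{(0)}$ independently from $\mathcal N(\mu,\sigma^2I_d)$. With probability at least $1-\zeta$:*

*(a) if $\sigma\le e^{-M_0^2}/C_*$, all means converge to $\mu^*$ and $\mathcal L^{(\tau)}=O(\tau^{-2})$;*

*(b) if $\sigma\ge C_*e^{-M_0^2}$, the run has a single winner.*

Zhang et al. (2025), who allow larger steps, prove recovery at scale about $\exp(-10^6ndM_0^3)$ and give one example of failure at scale $\exp(-M_0/100)$. Theorem 3.3 leaves a window of constant ratio. The proof is in Appendix E.

**Proof Sketch.** A tight cluster at distance $a$ stretches along its direction of travel by a factor $1+4\eta a^2/n$ per step. These factors multiply to $\Theta(e^{M_0^2})$. The cluster either arrives intact or breaks up while it is still far away.

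## 4 Conclusion

Apart from coinciding means, a vanishing loss decays at one of two rates. It has order $\tau^{-2}$ when all means are recovered, and order $1/(\tau\log\tau)$ otherwise. In the second case the leading constant counts the escaping means. We do not prove that the loss vanishes from almost every initialization. That question remains open, as does the behavior inside the window of Theorem 3.3.

## A Additional Preliminaries

We write $\phi$ and $\Phi$ for the standard Gaussian density and distribution function. All derivatives of $w_i$ grow at most polynomially in $x$. Thus $\mathcal L$ is smooth, and Stein's lemma $\mathbb E[xg(x)]=\mathbb E\nabla g(x)$ applies below.

**Lemma A.1.** *For every $\boldsymbol\mu$,*
$$\frac1n\sum_i\|\mu_i\|^2e^{-\|\mu_i\|^2/2}\le\sum_i\mathbb E[w_i]\|\mu_i\|^2=\mathcal L+\mathbb E\langle x,v\rangle\le\mathcal L+\sqrt{d_*\mathcal L}.$$

*Proof.* Jensen's inequality gives $\log\mathbb Ew_i\ge\mathbb Ez_i-\log\mathbb E\sum_je^{z_j}=-\|\mu_i\|^2/2-\log n$. The equality is Stein's lemma, since $\operatorname{div}v=\sum_iw_i\|\mu_i\|^2-\|v\|^2$. Let $\Pi$ project onto the span of the $\nu_i$, which has dimension at most $d_*$. As $v-\Pi v$ is constant, $\mathbb E\langle x,v\rangle=\mathbb E\langle\Pi x,v\rangle\le\sqrt{d_*\mathcal L}$. ∎

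For a partition $[n]=I\sqcup J$ with $I\ne\emptyset$, let $\mathcal L_I$ be the loss of the student that has only the means in $I$. Put $\rho=\max_{i\in I}\|\mu_i\|$ and $R=\min_{j\in J}\|\mu_j\|$.

**Lemma A.2.** *For $0\le s\le3$, in operator norm,*
$$\|\nabla^s\mathcal L_I\|\le(n(1+\rho))^C,\qquad\|\nabla^s(\mathcal L-\mathcal L_I)\|\le\sum_{j\in J}\big(n(1+\rho+\|\mu_j\|)\big)^C\,\mathbb Ew_j .$$

*Proof.* We have $\mathcal L=\sum_{i,j}\mathbb E[w_iw_j]\langle\mu_i,\mu_j\rangle$ and $\partial w_i/\partial z_l=w_i(\delta_{il}-w_l)$. By Stein's lemma, the derivative of $\mathbb E\varphi(z)$ in a unit direction $(h_1,\dots,h_n)$ is
$$\sum_{l,l'}\mathbb E[\partial_l\partial_{l'}\varphi]\langle h_l,\mu_{l'}\rangle-\sum_l\mathbb E[\partial_l\varphi]\langle h_l,\mu_l\rangle .$$
So the $s$-th directional derivative of $\mathcal L$ is a fixed linear combination of sums $\sum_{i_1,\dots,i_a}\mathbb E[w_{i_1}\cdots w_{i_a}]\,q$. Here $a\le C$, and $q$ is a product of at most $C$ inner products of vectors $\mu_l,h_l$ with $l\in\{i_1,\dots,i_a\}$.

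The same formula holds for $\mathcal L_I$, with indices in $I$ and weights $w_i/\sum_{l\in I}w_l$. This gives the first bound. For the second, the two sets of weights differ by at most $\sum_{j\in J}w_j$. In a term with an index in $J$, bound the product of weights by $w_j$, where $j$ is such an index with $\|\mu_j\|$ largest. Polarization passes from directional derivatives to operator norms. ∎

For $\lambda\in[0,1]$ we have $w_j\le e^{\lambda(z_j-z_i)}$, so
$$\mathbb Ew_j\le\exp\Big(\tfrac{\lambda^2}2\|\mu_j-\mu_i\|^2-\tfrac\lambda2(\|\mu_j\|^2-\|\mu_i\|^2)\Big).\tag{3}$$
Take $\lambda=1/2$ and $i\in I$. If $\rho\le1$ and $R^2\ge C\log n$, Lemma A.2 gives
$$\|\nabla^s(\mathcal L-\mathcal L_I)\|\le(nR)^Ce^{-R^2/8+\rho R/4}\le e^{-R^2/10}\qquad(0\le s\le3).\tag{4}$$

**Lemma A.3.** *Let $y_\tau$ be bounded with $\Delta y_\tau\to0$, and let $F$ be a finite set. Suppose that for each compact interval disjoint from $F$, the increments taken from that interval eventually have one sign. Then $y_\tau$ converges.*

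*Proof.* Otherwise the sequence crosses such an interval infinitely often in both directions. ∎

## B Proof of Theorem 2.1

Suppose $U=\|\boldsymbol\mu\|^2\le1/4$, so that $\|v\|^2\le1/4$. By (1),
$$\langle\boldsymbol\mu,\nabla\mathcal L\rangle=2\mathbb E\Big[\|v\|^2-\|v\|^4+\big\|\textstyle\sum_iw_i\mu_i\mu_i^\top-2vv^\top\big\|_F^2\Big]\ge\tfrac32\mathcal L .$$
Lemma A.1 gives $U\le\frac32e^{1/8}n\sqrt{d_*\mathcal L}$. Together these yield
$$U^2\le3n^2d_*\mathcal L,\qquad\|\nabla\mathcal L\|\ge(\mathcal L/n)^{3/4}.\tag{5}$$
The second inequality also holds for a student with one mean, whose loss is $\|\mu_1\|^2$.

Next differentiate along a unit direction $(h_i)$. Let $\xi=\max_i|\langle h_i,x-\mu_i\rangle|$, so $\mathbb E\xi^2\le4$. Then $|\dot w_i|\le2\xi w_i$ and $|\ddot w_i|\le(4\xi^2+1)w_i$. Hence $\|\dot v\|\le1+2\xi$ and $\|\ddot v\|\le(1+2\xi)^2$. It follows that $\|\nabla\mathcal L\|\le10\sqrt{\mathcal L}$ and $\|\nabla^2\mathcal L\|\le100$. Therefore
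$$U^+\le U-3\eta\mathcal L+100\eta^2\mathcal L\le U-2\eta\mathcal L .$$

The iterates stay in the ball, and the Hessian bound shows that $\mathcal L$ is nonincreasing. By (5), $\Delta(1/U)\ge2\eta/(3n^2d_*)$, which proves the first claim. For the second,
$$\eta\tau\mathcal L^{(\tau)}\le2\eta\sum_{s=\lceil\tau/2\rceil}^\tau\mathcal L^{(s)}\le U^{(\lceil\tau/2\rceil)}\le\frac{3n^2d_*}{\eta\tau}.\qquad∎$$

## C Proof of Theorem 3.1

### C.1 The far means

For $J\neq\emptyset$, set $f=\sum_{j\in J}e^{z_j}$, $\omega=f/(|I|+f)$, $q_j=e^{z_j}/f$ and $\hat\mu_j=\mu_j/\|\mu_j\|$. For $j,l\in J$, define
$$Z=\mathbb E\omega^2,\qquad Z_j=\mathbb E[\omega^2q_j],\qquad p_j=Z_j/Z,\qquad Q_{jl}=\mathbb E[\omega^2q_jq_l]/Z .$$
These do not depend on the positions of the means in $I$. The vector $p$ is a probability vector. The matrix $Q$ is symmetric with nonnegative entries and row sums $p_j$.

**Lemma C.1.** *Suppose $R^2\ge C\log n$ and $\rho\le e^{-R^2/100}$. Put $\epsilon=\sqrt{\log(nR)}/R$. Then, with absolute implied constants,*
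$$c\,e^{-R^2/8}/(n^2R)\le Z\le n^2e^{-R^2/8},\qquad\mathcal L=\mathcal L_I+R^2Z(1+O(\epsilon)),\tag{6}$$
$$\nabla_j\mathcal L=-\tfrac14R^3Z\,(p_j\hat\mu_j+O(\epsilon)),\qquad\sum_{j\in J}\langle\hat\mu_j,\nabla_j\mathcal L\rangle=-\tfrac14R^3Z(1+O(\epsilon)),\tag{7}$$
$$\nabla_lZ_j=-\tfrac12RZ\big((\delta_{jl}p_j-\tfrac12Q_{jl})\hat\mu_l+O(\epsilon)\big).\tag{8}$$

*Proof.* If $z_j\ge0$ for some $j\in J$, then $\omega\ge1/n$. So $Z\ge\Phi(-R/2)/n^2$, which gives the lower bound in (6).

By (4), moving the means in $I$ to zero changes $\mathcal L-\mathcal L_I$ and its gradient by at most $\rho(nR)^Ce^{-R^2/8}\le\epsilon Z$. We may thus assume that those means are zero. Then $w_j=\omega q_j$ and $v=\omega u$, where $u=\sum_{j\in J}q_j\mu_j$.

*Conditioning on the rare inputs.* Let $\mathbb E_*$ be expectation over $(x,a,b)\in\mathbb R^d\times J^2$ with density $w_aw_b\phi(x)/Z$. Given $x$, the indices $a,b$ are independent with law $q$. Since $w_a\le\min\{1,e^{z_a}\}\le e^{z_a/4}$, completing the square gives
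$$w_aw_b\phi(x)\le\exp\Big(-\frac{\|\mu_a\|^2+\|\mu_b\|^2}{16}-\frac{\|\mu_a-\mu_b\|^2}{32}\Big)\,\phi\Big(x-\frac{\mu_a+\mu_b}4\Big).$$
This proves the upper bound on $Z$. For arbitrary unit vectors $(h_j)_{j\in J}$, put
$$Y=(\|\mu_a\|-R)+\|\mu_a-\mu_b\|+|\langle h_a,x-\mu_a/2\rangle| .$$
The density bound and the lower bound on $Z$ give $\mathbb E_*e^{cY^2}\le Cn^4R$. So $Y=O(\epsilon R)$ in $L^s(\mathbb E_*)$ for each fixed $s$. By Jensen's inequality, the same holds for $\|u-\mu_a\|$. Hölder's inequality now gives, in each fixed $L^s(\mathbb E_*)$,
$$\begin{gathered}\|u\|^2,\ \langle u,\mu_a\rangle=R^2(1+O(\epsilon)),\qquad\langle u,x\rangle=\tfrac12R^2(1+O(\epsilon)),\\ \langle h_a,x-\mu_a\rangle=-\tfrac12R\langle h_a,\hat\mu_a\rangle+O(\epsilon R).\end{gathered}\tag{9}$$
For $\langle u,x\rangle$, take $h_a=\hat\mu_a$ and average $\langle\mu_a,x\rangle$ over $a$ given $x$. As $\mathcal L=Z\,\mathbb E_*\|u\|^2$, (6) follows.

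*Integration by parts.* Let $\varphi\in\{1,q_j,q_jq_l\}$. We have $\nabla_x\omega=\omega(1-\omega)u$ and $\nabla_xq_j=q_j(\mu_j-u)$. Stein's lemma for the vector field $\varphi\omega^2u$ reads
$$\mathbb E_*\Big[2\varphi(1-\omega)\|u\|^2+\varphi\|\mu_a-u\|^2+\langle u,\nabla_x\varphi\rangle\Big]=\mathbb E_*[\varphi\langle u,x\rangle].$$
Since $\|\nabla_x\varphi\|\le2\sum_jq_j\|\mu_j-u\|$, the second and third terms contribute $O(\epsilon R^2)$. By (9),
$$\mathbb E_*[\varphi(1-\omega)]=\tfrac14\mathbb E_*\varphi+O(\epsilon).\tag{10}$$

*Gradients.* By (1),
$$\langle h_j,\nabla_j\mathcal L\rangle=2Z\,\mathbb E_*\Big[\mathbf 1_{a=j}\big(\langle u,h_a\rangle+\langle u,\mu_a-\omega u\rangle\langle h_a,x-\mu_a\rangle\big)\Big].$$
By (9), the inner expression is $-\frac12R^3(1-\omega)\langle h_a,\hat\mu_a\rangle+O(\epsilon R^3)$ in $L^1$. Using (10) with $\varphi=q_j$ proves the first part of (7). For the second, take $h_j=\hat\mu_j$, sum over $j$, and use $\varphi=1$. Finally,
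$$\nabla_lZ_j=Z\,\mathbb E_*\big[\mathbf 1_{a=l}\big(\delta_{jl}+(2(1-\omega)-1)q_j\big)(x-\mu_a)\big].$$
Now (9) and (10) with $\varphi=q_jq_l$ prove (8). ∎

### C.2 Convergence from small loss

Suppose $0<\mathcal L\le N^{-C_0}$, with $C_0$ large. Put $\ell=\log(1/\mathcal L)$ and $I=\{i:\|\mu_i\|\le1\}$. Lemma A.1 shows that $I\ne\emptyset$ and that $\|\mu_i\|^2e^{-\|\mu_i\|^2/2}\le2n^{3/2}\sqrt{\mathcal L}$ for each $i$. Hence
$$\rho\le\mathcal L^{1/5},\qquad R^2\ge\ell/2,\tag{11}$$
where $R=\infty$ if $J=\emptyset$.

The Hessian of $\mathcal L_I$ at zero has norm $2/|I|$. By Lemma A.2 and (4), the Hessians of $\mathcal L$ and $\mathcal L_I$ have norm at most $3-\eta$ within distance $\mathcal L^{1/25}$ of the current point. Likewise $\|\nabla\mathcal L\|\le3\sqrt n\rho+e^{-R^2/10}\le\mathcal L^{1/25}$. So the next step preserves $I$, and
$$\mathcal L^+\le\mathcal L-\tfrac12\eta(1-\eta)\|\nabla\mathcal L\|^2 .$$

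We claim that $\|\nabla\mathcal L\|\ge c\mathcal L\sqrt{\ell/n}$. If $R^2\le20\ell$, then Lemma C.1 applies by (11), and $\epsilon$ is small. If in addition $R^2Z\ge\mathcal L/4$, the second part of (7) proves the claim.

In all other cases,
$$\mathcal L_I\ge\mathcal L/2,\qquad\|\nabla\mathcal L-\nabla\mathcal L_I\|\le(n\ell)^C\mathcal L\le\mathcal L^{0.9}.$$
This follows from (4) if $R^2>20\ell$, and from (4) and (6) otherwise. Applying (5) to $\mathcal L_I$ gives $\|\nabla\mathcal L\|\ge(\mathcal L/2n)^{3/4}-\mathcal L^{0.9}\ge\mathcal L\sqrt\ell$. The claim follows.

Thus $\mathcal L^+\le\mathcal L-c\eta\mathcal L^2\ell/N$ at every step from $T$ on. For small $y$, the derivative of $1/(y\log(1/y))$ is at most $-1/(2y^2\log(1/y))$. So $1/(\mathcal L\ell)$ grows by at least $c\eta/N$ per step, which proves (2). By (11), $\rho\to0$ and $R\to\infty$.

In the rest of Appendix C, constants may depend on $n,d,\eta$.

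### C.3 Proof of part (a)

By (4), $\Delta R\le e^{-R^2/10}$, so $e^{R^2/20}=o(\tau)$. By (2), $\mathcal L\le1/\tau$ eventually. Hence $R^2\le20\log\tau\le20\ell$ for large $\tau$, and Lemma C.1 applies with $\epsilon\to0$.

With the means in $I$ placed at zero, $Z_j=\sum_{l\in J}\mathbb E[w_jw_l]$. The proof of (4) therefore also gives $\|\nabla^2Z_j\|\le e^{-R^2/10}$. Put $\alpha=\eta R^4Z/8$, which tends to zero. Taylor's formula with (7) and (8) gives
$$\Delta Z_j=-\alpha Z\big(p_j^2-\tfrac12(Qp)_j+o(1)\big),\qquad\Delta Z=-\alpha Z\big(\tfrac12\|p\|^2+o(1)\big).$$
In particular,
$$\Delta(1/Z)=\tfrac1{16}\eta R^4(\|p\|^2+o(1)).\tag{12}$$
These increments lie between $c$ and $C\log^2\tau$. So $1/Z=\tau^{1+o(1)}$, and (6) gives $R^2\sim8\log\tau$.

*The shares equalize.* The same formulas give
$$\Delta p_j=-\alpha\big(p_j^2-\tfrac12(Qp)_j-\tfrac12p_j\|p\|^2+o(1)\big).$$
Also $p^\top Qp\le\frac12\sum_{j,l}Q_{jl}(p_j^2+p_l^2)=\sum_jp_j^3$. Therefore
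$$\begin{aligned}\Delta\|p\|^2&=-\alpha\Big(2\sum_jp_j^3-p^\top Qp-\|p\|^4+o(1)\Big)\\&\le-\alpha\Big(\sum_jp_j(p_j-\|p\|^2)^2+o(1)\Big).\end{aligned}$$
The last sum vanishes only if $p$ is uniform on its support, in which case $\|p\|^2\in\{1,\frac12,\dots,\frac1m\}$. By compactness and Lemma A.3, $\|p\|^2$ converges to some $\kappa\ge1/m$.

Summing (12) gives $1/Z\sim4\kappa\eta\tau\log^2\tau$, so $R^2Z\sim2/(\kappa\eta\tau\log\tau)$. By (7),
$$\Delta\sum_{j\in J}\|\mu_j\|\sim\frac\eta4R^3Z\sim\frac{\sqrt{8\log\tau}}{2\kappa\tau\log\tau},\qquad\text{so}\qquad\sum_{j\in J}\|\mu_j\|\sim\frac{\sqrt{8\log\tau}}\kappa .$$
Each of the $m$ terms is at least $R\sim\sqrt{8\log\tau}$. This forces $\kappa=1/m$ and $\|\mu_j\|\sim\sqrt{8\log\tau}$ for all $j\in J$.

*The near means are negligible.* By (4), they follow gradient descent on $\mathcal L_I$ with a gradient error that is eventually at most $\tau^{-0.9}$. The Hessian bound, Young's inequality and (5) give
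$$\mathcal L_I^+\le\mathcal L_I-c\mathcal L_I^{3/2}+C\tau^{-1.8}.$$
The map $y\mapsto y-cy^{3/2}$ increases on some interval $[0,y_0]$. For large $\tau_0$, induction gives $\mathcal L_I\le y_0(\tau_0/\tau)^{1.2}$ for all $\tau\ge\tau_0$. By (6), $\mathcal L\sim R^2Z\sim2m/(\eta\tau\log\tau)$. ∎

### C.4 Proof of parts (b) and (c)

If all means are equal, (1) gives $\nabla_i\mathcal L=2\bar\mu/n$. This proves (c).

For (b), we know that $\boldsymbol\mu\to0$. Put $\Sigma=\frac1n\sum_i\nu_i\nu_i^\top$, $a=\|\bar\mu\|$ and $s=\sqrt{\operatorname{tr}\Sigma}>0$. Expanding the weights gives, in $L^2$,
$$v=\bar\mu+\Sigma(x-\bar\mu)+\frac1{2n}\sum_i\nu_i\big(\langle\nu_i,x\rangle^2-\|\nu_i\|^2\big)+O((a+s)^4).$$
Hence
$$\mathcal L=\|\bar\mu\|^2-2\bar\mu^\top\Sigma\bar\mu+\|\Sigma\|_F^2+G,$$
where $G$ is smooth and $G=O((a+s)^5)$. Its Hessian is $O((a+s)^3)$, and its gradient vanishes when $s=0$. So $\nabla G=O(s(a+s)^3)$, and eventually
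$$a^+\le(1-\eta/n)a+O(s^4),\qquad\nu_i^+=\nu_i-\tfrac{4\eta}n\Sigma\nu_i+O(a^2s+s^4).$$
The second relation gives $s^+/s\to1$. The first then shows that $a/s^4$ is bounded. Therefore $\Sigma^+=\Sigma-\frac{8\eta}n\Sigma^2+O(s^5)$.

By Weyl's inequality, the ordered eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\Sigma$ satisfy
$$\Delta\lambda_l=-\tfrac{8\eta}n\lambda_l^2+O(\lambda_1^{5/2}).$$
Thus $\lambda_1\sim n/(8\eta\tau)$, and $y_l=8\eta\tau\lambda_l/n$ satisfies $\Delta y_l=(y_l-y_l^2+o(1))/\tau$. By Lemma A.3, $y_l$ converges. Its limit is $0$ or $1$, because $\sum1/\tau$ diverges. Let $k$ count the limits equal to $1$. Then $1\le k\le d_*$ and $\mathcal L\sim\|\Sigma\|_F^2\sim kn^2/(64\eta^2\tau^2)$. ∎

If $d\ge n-1$ and the means start at a small regular simplex centered at zero, symmetry keeps $n-1$ eigenvalues equal. Then $k=d_*$, which proves the tightness claimed after Theorem 2.1.

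## D Proof of Theorem 3.2

### D.1 Two deterministic lemmas

**Lemma D.1 (A clear leader wins).** *Let $B\ge\max\{2,\max_i\|\mu_i\|\}$ and $K=C_1\log(NB)$, where $C_1$ is a large absolute constant. Suppose $(1-\eta)\|\mu_1\|\ge K$ and*
$$\|\mu_j\|^2-\|\mu_1\|^2\ge K(1+\|\mu_j-\mu_1\|)\qquad(j\ne1).\tag{13}$$
*Then the run from $\boldsymbol\mu$ has a single winner.*

*Proof.* Replace $\mu_1$ by $y\mu_1$ with $-\eta\le y\le1$. The left side of (13) grows by $(1-y^2)\|\mu_1\|^2\ge K(1-y)\|\mu_1\|$, so (13) still holds. Within distance $1/(10B)$ of this segment, it holds with $K/2$ in place of $K$.

In that neighborhood, (3) with $\lambda=1/(1+\|\mu_j-\mu_1\|)$ gives $\mathbb Ew_j\le e^{1/2-K/4}$. By Lemma A.2 with $I=\{1\}$, the function $\mathcal L-\|\mu_1\|^2$ and its gradient have size at most $e^{-K/5}$.

Let $T=\lceil K/(\eta(1-\eta))\rceil$. By induction, for $\tau\le T$ the iterate is within $\eta\tau e^{-K/5}\le e^{-K/6}$ of $((1-2\eta)^\tau\mu_1,\mu_2,\dots,\mu_n)$. Since $|1-2\eta|^T\le e^{-2K}$, we get $\mathcal L^{(T)}\le e^{-K/6}\le N^{-C_0}$. Only $\mu_1^{(T)}$ has norm at most $1$, so Theorem 3.1 applies with $m=n-1$. ∎

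**Lemma D.2 (A small lead grows).** *Let $\eta\le1/(3n)$, $1\le r\le A$ and $Cn\log(2A)\le\theta\le A^{1/10}$. Suppose that initially*
$$\big|\|\mu_i\|-A\big|\le A\theta^{-5},\qquad\|\mu_i-\mu_j\|\le2r,\qquad\|\mu_j\|-\|\mu_1\|\ge\frac r{\theta A}\quad(j\ne1).$$
*Let $\Omega$ be the set of configurations that satisfy the last inequality and in which each mean has moved by at most $\theta^5r/A$. Write $\beta_i=\|\mu_i\|^2/(2r)$. Suppose that at each point of $\Omega$ there are numbers $\gamma_i$ with $\|\nabla_i\mathcal L-\gamma_i\mu_i\|\le A\theta^{-3}$ and*
$$|\gamma_i|\le n+1,\qquad\gamma_1-\gamma_j\ge\frac{\min\{1,\beta_j-\beta_1\}}{5n}.\tag{14}$$
*Then the run has a single winner.*

*Proof.* In $\Omega$ we have $|\|\mu_i\|-A|\le2A\theta^{-5}$ and $\beta_j-\beta_1\ge1/(2\theta)$. So $\gamma_1-\gamma_j\ge2\theta^{-2}$ and $|\Delta\|\mu_i\|+\eta A\gamma_i|\le2\eta A\theta^{-3}$. A step from $\Omega$ thus increases each gap $\|\mu_j\|-\|\mu_1\|$ by at least $\eta A\theta^{-2}$. It moves each mean by at most $2n\eta A$.

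It follows that all iterates before $T=\lceil\theta^4r/(\eta A^2)\rceil$ lie in $\Omega$. Put $s=T\eta A\ge\theta^4r/A$. At time $T$, all norms lie in $[A/4,2A]$, and
$$\|\mu_j\|^2-\|\mu_1\|^2\ge\tfrac12sA\theta^{-2},\qquad1+\|\mu_j-\mu_1\|\le3r+4ns\le4sA\theta^{-4}.$$
Since $\theta^2/8\ge C_1\log(2NA)$, Lemma D.1 applies. ∎

In both applications, the coefficients have the form
$$\gamma_i=2P_i+\sum_{l\ne i}W_{il}(\beta_l-\beta_i),\tag{15}$$
where $P$ is a probability vector and $W_{il}=W_{li}\ge0$. As $\beta_1$ is smallest, comparing term by term shows that (14) follows from
$$W_{il}|\beta_i-\beta_l|\le1,\qquad W_{1l}\ge W_{jl}\ \ (l\ne1,j),\qquad P_1-P_j\ge\frac{\min\{1,\beta_j-\beta_1\}}{10n}.\tag{16}$$

### D.2 The gradient in high dimension

**Lemma D.3.** *Let $r=\sqrt d$ and $\beta_i=\|\mu_i\|^2/(2r)$, with $\beta_1$ smallest. Put $b=1+\max_j(\beta_j-\beta_1)$. View $\Gamma=(\langle\nu_i,\nu_j\rangle/d)_{i,j}$ as an operator on $\mathbf 1^\perp\subset\mathbb R^n$, and suppose $\|\Gamma-\mathrm{Id}\|\le d^{-1/4}\le1/2$. Then there are $\gamma_i$ satisfying (14) with*
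$$\|\nabla_i\mathcal L-\gamma_i\mu_i\|\le n^Cb\,(d^{-1/4}\|\mu_i\|+1).$$

*Proof.* Let $\bar\beta$ be the average of the $\beta_i$, and let $\beta^\circ=\beta-\bar\beta\mathbf 1$. The vector with entries $y_i=\langle\nu_i,x\rangle/r-\beta^\circ_i$ has law $\mathcal N(-\beta^\circ,\Gamma)$ on $\mathbf 1^\perp$, and $w=\operatorname{softmax}(ry)$. The equality in Lemma A.1 becomes
$$\mathcal L=r\Psi_r(\beta,\Gamma),\qquad\Psi_r=2\bar\beta+\mathbb E\langle\operatorname{softmax}(ry),\beta^\circ-y\rangle .$$
Define $\Psi_\infty$ by replacing the softmax with the indicator vector of the largest coordinate. Each $y_i-y_j$ has bounded density, so these two vectors differ by at most $n^Cr^{-1/2}$ in $L^2$.

Write the expectations as integrals in $y$. Derivatives in $\beta$ and $\Gamma$ then fall only on $\beta^\circ$ and on the Gaussian density. The Cauchy–Schwarz inequality gives
$$\|\nabla_\beta(\Psi_r-\Psi_\infty)\|\le n^Cb\,r^{-1/2},\qquad\|\nabla_\Gamma\Psi_r\|+\|\nabla_\Gamma\nabla_\beta\Psi_\infty\|\le n^Cb .$$
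Also $\nabla_i\beta_i=\mu_i/r$ and $\|\nabla_i\Gamma\|\le n^C/r$. The chain rule proves the estimate, with $\gamma_i=\partial_{\beta_i}\Psi_\infty(\beta,\mathrm{Id})$.

It remains to check (14). Let $\xi_i$ be independent standard Gaussians, and let $P_i$ be the probability that $i$ maximizes $\xi_i-\beta_i$. Then
$$\Psi_\infty(\beta,\mathrm{Id})=\sum_iP_i\beta_i-\mathbb E\max_i(\xi_i-\beta_i).$$
Differentiating gives (15) with $W_{il}=\partial P_l/\partial\beta_i$. With $h_i(s)=(\phi/\Phi)(s+\beta_i)$ and $F(s)=\prod_i\Phi(s+\beta_i)$, we have
$$P_i=\int h_iF\,ds,\qquad W_{il}=\int h_ih_lF\,ds\le e^{-(\beta_i-\beta_l)^2/4}.$$
The ratio $\phi/\Phi$ decreases, so $h_1\ge h_j$. This gives the first two conditions in (16).

For the third, shift so that $\beta_1=0$, and define $s_0>1$ by $\Phi(-s_0)=1/(4n)$. For $s\ge s_0$ we have $F\ge3/4$ and $h_1-h_j\ge\phi(s)(1-e^{-\beta_j})$. Thus $P_1-P_j\ge\frac3{16n}(1-e^{-\beta_j})$, which suffices. ∎

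### D.3 Proof of the theorem

Rotate so that $\mu_i^{(0)}=M_0e_1+g_i$, where the $g_i$ are independent standard Gaussian vectors.

**Part (a).** Put $\ell=\sqrt{2\log(nM_0)}$. We may assume $(1-\eta)M_0\ge C\sqrt d\,\ell^4$, since otherwise there is nothing to prove. With probability at least $1-3/M_0$, all $i$ satisfy $|g_{i1}|\le\ell$ and $\|g_i\|\le\sqrt d+\ell$. On this event, Lemma D.1 applies with $B=2M_0$ if the two smallest values of $X_i=\|\mu_i\|^2$ differ by at least $D=C\sqrt d\,\ell^3$.

Condition on everything except $g_{i1}$. The values $g_{i1}\in[-\ell,\ell]$ for which $X_i$ is smallest, with a gap below $D$, form an interval of length at most $D/M_0\le1/\ell$. If it is nonempty, $X_i$ is also smallest on the adjacent interval of length $1/\ell$ to its left. The Gaussian density varies by a bounded factor on their union.

So this bad event has probability at most $C(D\ell/M_0)\Pr[X_i\text{ is smallest}]$. Summing over $i$ gives $C\sqrt d\,\ell^4/M_0$, as required.

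**Part (b).** If $A>d^{0.51}$, then $M_0\ge A/2$. Part (a) bounds the failure probability by $CA^{-1/51}\log^2A\le A^{-1/60}$.

Otherwise put $r=\sqrt d$ and $\theta=d^{1/100}$, so that $r\le A\le\theta r$. Each $\beta_i=\|\mu_i\|^2/(2r)$ has bounded density, because it contains the independent summand $\chi^2_{d-1}/(2r)$. Together with Bernstein's inequality, this shows that with probability at least $1-Cn^2/\theta\ge1-A^{-1/60}$,
$$\big|\|\mu_i\|^2-A^2\big|\le CA\log d,\qquad|\langle g_i,g_j\rangle-d\delta_{ij}|\le Cr\log d,\qquad|\beta_i-\beta_j|\ge2/\theta\ \ (i\ne j).$$
After relabeling, the initial conditions of Lemma D.2 hold. Throughout $\Omega$ we have $b\le C\theta^5$ and $\|\Gamma-\mathrm{Id}\|\le n^C\theta^5/r\le d^{-1/4}$. The error in Lemma D.3 is at most $n^CA\theta^{-20}\le A\theta^{-3}$. Lemma D.2 completes the proof. ∎

## E Proof of Theorem 3.3

Here constants may depend on $n,d,\zeta$. Write $\mu_i^{(0)}=M_0e_1+\sigma g_i$. Choose $G$ so that, with probability at least $1-\zeta$, we have $\sum_i\|g_i\|^2\le G^2$ and $|g_{i1}-g_{j1}|\ge1/G$ for $i\ne j$. We work on this event.

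**Linearization.** Put $a_\tau=M_0(1-2\eta/n)^\tau$. The configurations with all means at $a_\tau e_1$ form a gradient descent trajectory. Writing $\mu_i=ae_1+\delta_i$, we have
$$\mathcal L=\mathbb E\Big\|ae_1+\sum_iw_i\delta_i\Big\|^2,\qquad w=\operatorname{softmax}\big(\langle\delta_i,x-ae_1\rangle-\tfrac12\|\delta_i\|^2\big).$$
The quadratic part in $\boldsymbol\delta$ is $\|\bar\delta\|^2-\frac{2a^2}n\sum_i\langle\delta_i-\bar\delta,e_1\rangle^2$. So the Hessian has eigenvalue $-4a^2/n$ on $\mathcal U=\{(c_ie_1)_i:\sum_ic_i=0\}$, and eigenvalues in $\{0,2/n\}$ on $\mathcal U^\perp$.

If $(1+a)\|\boldsymbol\delta\|\le1$, the $s$-th derivative of $\sum_iw_i\delta_i$ is $O((1+a)^{s-1})$ in $L^2$ for $s\le3$. Hence $\|\nabla^3\mathcal L\|\le C(1+a)^3$ there.

Define
$$\kappa=\sigma e^{M_0^2},\qquad\sigma_\tau=\sigma\prod_{s<\tau}\Big(1+\frac{4\eta a_s^2}n\Big),\qquad E_\tau=\sum_{s<\tau}\eta(1+a_s)^3\sigma_s .$$
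We have $a_s^2-a_{s+1}^2=(1-\eta/n)\,4\eta a_s^2/n$. Taking logarithms and using $\eta\le M_0^{-4}$ gives $\sigma_\tau=\Theta(\kappa e^{-a_\tau^2})$.

Each step applies to $\boldsymbol\delta^{(\tau)}/\sigma_\tau$ a symmetric linear map of norm one that is the identity on $\mathcal U$. While this vector has norm at most $2G$ and $(1+a_\tau)\sigma_\tau\le c$, the Taylor error is $O(\eta(1+a_\tau)^3\sigma_\tau)$. By induction, if $E_\tau\le c$ and $(1+a_s)\sigma_s\le c$ for all $s<\tau$, then
$$\|\boldsymbol\delta^{(\tau)}\|\le2G\sigma_\tau,\qquad|\langle\delta_i^{(\tau)}-\delta_j^{(\tau)},e_1\rangle|\ge\frac{\sigma_\tau}{2G}\quad(i\ne j).\tag{17}$$

**Part (a).** Let $\tau$ be the first time with $a_\tau\le1/(4\sqrt n)$. For $s<\tau$ we have $\eta\le C(a_s-a_{s+1})$ and $(1+a_s)\sigma_s\le C\kappa$. Therefore
$$E_\tau\le C\kappa\sum_{s<\tau}(a_s-a_{s+1})(1+a_s)^3e^{-a_s^2}\le C\kappa .$$
For small $\kappa$, (17) gives $\|\boldsymbol\mu^{(\tau)}\|\le1/4+C\kappa\le1/2$. Theorem 2.1 now applies.

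**Part (b).** Let $\tau$ be the first time with $\sigma_\tau\ge a_\tau^{-1.01}$, and put $A=a_\tau$. Since $\sigma\le1$, we have $M_0^2\ge\log\kappa$. So some $a_s$ lies in $[\frac12\sqrt{\log\kappa},\sqrt{\log\kappa}]$, and there $\sigma_s\ge c$. For large $\kappa$, it follows that $\tau$ exists and that $A\ge\frac12\sqrt{\log\kappa}$ is large.

If $\tau\ge1$, then $\sigma_\tau\le2A^{-1.01}$, and $(1+a_s)\sigma_s\le2A^{-0.01}$ for $s<\tau$. Moreover,
$$E_\tau\le C\sum_{s<\tau}a_s(\sigma_{s+1}-\sigma_s)\le C\int_0^{\sigma_\tau}y^{-100/101}\,dy\le CA^{-0.01}.$$
So (17) holds, as it also does if $\tau=0$. In both cases $A^{-1.01}\le\sigma_\tau\le1$. After relabeling, $\|\mu_j\|^2-\|\mu_1\|^2\ge A\sigma_\tau/(2G)$ for $j\ne1$.

Put $\theta=A^{1/50}$. If $A\sigma_\tau\ge\theta$, Lemma D.1 applies directly. Otherwise the initial conditions of Lemma D.2 hold with $r=1$, and in $\Omega$ the means have diameter $D\le3\theta^5/A$.

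Let $\beta_i=\|\mu_i\|^2/2$ and $P=\operatorname{softmax}(-\beta)$. In $\Omega$,
$$|w_i-P_i|\le2D\|x\|,\qquad|\beta_i-\beta_l|\le2AD,\qquad\langle v,\mu_i-v\rangle=\sum_lw_l(\beta_i-\beta_l)+O(D^2).$$
Substituting into (1) gives $\nabla_i\mathcal L=\gamma_i\mu_i+O((1+AD)^2)$, where $\gamma_i$ is given by (15) with $W_{il}=2P_iP_l$. The error is $O(\theta^{10})\le A\theta^{-3}$.

Finally, $P_iP_l\le e^{-|\beta_i-\beta_l|}$ and $P_1-P_j\ge(1-e^{-(\beta_j-\beta_1)})/n$, so (16) holds. By Lemma D.2, the run has a single winner. ∎
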